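# A near-linear bound on the diameter of the martingale transportation polytope on the line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the polytope of any $m\times n$ martingale transportation problem on the real line, $m\ge2$, has combinatorial diameter $O((m+n)\log m)$. This holds although every polytope with $f$ facets is affinely isomorphic to a face of such a polytope with $m+n=O(f^2)$. For problems in the plane the face can be taken to be the whole polytope, so a polynomial bound in the plane is equivalent to the polynomial Hirsch conjecture for polytopes.

The martingale transportation problem (MTP) is the variant of the transportation problem in which every supply point must be the centre of gravity of its shipments. Strassen [17] characterized when it is feasible. It has been studied intensively since it was found to give model-independent bounds on option prices [1], [2]. The same equations describe the blending of raw materials into products of prescribed quality, and the doubly stochastic matrices that carry one given vector to another [6].

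An $m\times n$ MTP has $m$ rows, with sizes $r_i>0$ and locations $a_i$, and $n$ columns, with sizes $c_j>0$ and locations $b_j$. The problem is *on the line* if the locations are real numbers, and *in the plane* if they are points of $\mathbb R^2$. Its polytope $P$, which we always assume to be non-empty, consists of the matrices $X=(x_{ij})\ge0$ with

$$\sum_{j=1}^n x_{ij}=r_i,\qquad \sum_{j=1}^n x_{ij}b_j=r_ia_i,\qquad i=1,\dots,m;$$

$$\sum_{i=1}^m x_{ij}=c_j,\qquad j=1,\dots,n.$$

If all locations coincide, $P$ is the classical transportation polytope. A *step* is the traversal of an edge of $P$. The *diameter* is the largest number of steps needed to join two vertices.

The Hirsch bound $f-d$ on the diameter of a $d$-dimensional polytope with $f$ facets is false in general [15]. The polynomial Hirsch conjecture asks for a bound polynomial in $f$, and only quasi-polynomial bounds are known [12]. Natura [13] recently proved a polynomial bound for circuit walks, but these need not follow edges. For edge walks there are polynomial bounds if the constraint matrix is totally unimodular [10], is integral with small subdeterminants [3], or comes from a generalized flow problem [11]. For the classical transportation polytope Stougie [16] proved a cubic bound, Brightwell, van den Heuvel and Stougie [5] a linear one, and Borgwardt, De Loera and Finhold [4] the Hirsch bound.

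None of these polynomial bounds on edge walks covers MTP, and we know of no earlier bound for it that is polynomial in $m$ and $n$. We prove that on the line the diameter is $O((m+n)\log m)$, for all real data (Theorem 1). The Hirsch bound would give $2m+n-2$. We then show that all polytopes occur as faces of these polytopes (Theorem 2), and as polytopes of MTPs in the plane (Theorem 3).

The closest precedent for this picture concerns 3-way transportation polytopes. Those of axial type have at most quadratic diameter [7]. De Loera and Onn [8] represent every rational polytope as a face of one of them, and as a 3-way polytope with prescribed line sums. The size of their representations grows with the binary length of the coefficients. The size of ours depends only on the number of facets, which is what a reduction of the polynomial Hirsch conjecture requires.

The proof of Theorem 1 borrows three ideas. From [16] we take the plan of reaching greedy solutions by exchanges on submatrices of constant size. The place of the North-West Corner rule is taken by the shadows of Beiglböck and Juillet [2]. As in [5], the two given vertices are led into a common face, which is chosen by averaging over their supports. Two difficulties remain. A small exchange is usually not an edge of $P$, and a single step may change almost all non-zero entries. We therefore use only arguments that are insensitive to the values of the entries.

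We use a few standard facts about a polytope $\{x\ge0: Ax=\beta\}$. A point is a vertex if and only if the columns of $A$ in its support are independent, and a vertex is determined by its support. Setting variables to zero defines a face, and the graph of every face is connected. In particular, a vertex of an $m\times n$ MTP on the line has at most $2m+n$ non-zero entries. Up to and including Corollary 1, all problems are on the line.

**Lemma 1** *For every $m\times n$ MTP there is an $(m+1)\times(n+1)$ MTP with distinct column locations and at least the same diameter.*

PROOF. Add a row and a column of size 1, at a common location to the right of all $b_j$. The new row can use only the new column, so the polytope is unchanged. Drop the two equations of the new row, which follow from the other equations. Since the column locations are not all equal, the remaining system $Ax=\beta$ has full row rank.

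Choose $\beta'$ close to $\beta$ in the cone generated by the columns of $A$, but not in the span of fewer than $\operatorname{rank}A$ of them. If $\beta'$ is close enough, every basis feasible for $\beta'$ is feasible for $\beta$. This maps new vertices to old ones, and neighbours to equal or neighbouring vertices. The map is onto: for a cost function with a unique optimum at a given old vertex, an optimal basis for $\beta'$ is also optimal for $\beta$. Hence the diameter has not decreased.

Now perturb the $b_j$ to make them distinct, keeping $\beta'$ fixed. The feasible bases are non-degenerate, so under a small perturbation they remain feasible and non-degenerate. No new ones appear. Indeed, if $B$ is a feasible basis for arbitrarily small perturbations, then by boundedness $Ax=\beta'$ has a non-negative solution supported in $B$, and the choice of $\beta'$ makes $B$ a basis of $A$. So the graph is unchanged. The resulting system is an MTP, in which the totals determine the data of the last row. $\square$

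We may thus assume that $b_1<\dots<b_n$. The next lemma holds for any polytope. It shows that the effect of a sparse exchange on the support can be obtained in few steps.

**Lemma 2** *Let $x$ be a vertex of a polytope $\{z\ge0:Az=\beta\}$, and let $D\neq0$ satisfy $AD=0$. Let $D^+$ and $D^-$ be the sets of positions where $D$ is positive and negative, and let $t=|D^+|$. At most $t2^t$ steps lead from $x$ to a vertex whose support is contained in $\operatorname{supp}x\cup D^+$ and misses an element of $D^-$.*

PROOF. The set $D^-$ is non-empty because the polytope is bounded. We may assume that $D^-\subseteq\operatorname{supp}x$, since otherwise $x$ itself will do. Let $F$ be the face of points supported in $\operatorname{supp}x\cup D^+$. The columns of $A$ in $\operatorname{supp}x$ are independent, so $\dim F\le t$.

Call a vertex of $F$ *full* if its support contains $\operatorname{supp}x\setminus D^+$. The support of a full vertex is determined by a subset of $D^+$, so there are at most $2^t$ full vertices. Moving from $x$ as far as possible in direction $D$ gives a point of $F$ that vanishes at an element of $D^-$. Some vertex of $F$ vanishes there too, and is not full. A shortest path in $F$ from $x$ to a vertex $x'$ that is not full therefore has at most $2^t$ edges.

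If $x'$ vanishes at an element of $D^-$, we are done. Otherwise we repeat the argument from $x'$. The new face lies in $F$ and does not contain $x$, so its dimension is smaller. In every round the face has at least two vertices, and hence there are at most $t$ rounds. $\square$

A *move* is an application of Lemma 2 with $t\le5$. It takes at most 160 steps and creates at most five non-zero entries. Our directions $D$ are built from the following vectors. For columns $p<j<q$ let

$$\Delta(p,j,q)=e_j-\frac{b_q-b_j}{b_q-b_p}\,e_p-\frac{b_j-b_p}{b_q-b_p}\,e_q\ \in\mathbb R^n ,$$

where $e_1,\dots,e_n$ are the unit vectors. Adding a multiple of $\Delta(p,j,q)$ to a row preserves both equations of that row.

Row $i$ *uses* column $j$ if $x_{ij}>0$. The *index* of row $i$ is the largest $g$ with $b_g\le a_i$, and the rows with a given index form a *class*. Rows of one class remain in one class when other rows, or columns, are deleted.

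**Lemma 3** *Let $I$ be a set of rows of one class and let $L\le R$ be integers. Call column $j$ inner if $L<j<R$. Let $X$ be a vertex, and let $w$ be the number of its non-zero entries that lie in a row of $I$ or in an inner column. Then at most $2w$ moves lead to a vertex at which one of the following holds:*

*(a) no row outside $I$ uses an inner column;*

*(b) no row of $I$ uses a column $j\le L$;*

*(c) no row of $I$ uses a column $j\ge R$.*

*In the rows of $I$, these moves create non-zero entries only in inner columns.*

PROOF. Let $g$ be the index of the class. A row of $I$ *reaches left* if it uses a column $j\le L$, and *reaches right* if it uses a column $j\ge R$. Give position $(i,j)$

- weight 2 if $i\notin I$ and $j$ is inner, or if $i\in I$ and $j$ is not inner;
- weight 1 if $i\in I$ and $j$ is inner, and either $i$ reaches left and $j>g$, or $i$ reaches right and $j\le g$;
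- weight 0 otherwise.

The support of $X$ has weight at most $2w$. The moves below satisfy the last assertion of the lemma. Hence no row starts to reach left or right, and the weight of a position never increases. It suffices to find a move that lowers the weight of the support whenever (a), (b) and (c) all fail. In that situation some row $h\notin I$ uses an inner column $j$, and there are two cases.

CASE 1. Some row $k\in I$ uses columns $p\le L$ and $q\ge R$. Let $D$ have rows $D_k=\Delta(p,j,q)$ and $D_h=-D_k$, and be zero elsewhere. The positions $(k,p),(k,q),(h,j)$ of $D^-$ are in the support and have weight 2 each. The positions $(k,j),(h,p),(h,q)$ of $D^+$ have total weight 1. So the move lowers the weight of the support.

CASE 2. No row of $I$ reaches both left and right. Take $k\in I$ using a column $p\le L$, and $k'\in I$ using a column $q\ge R$. Let $p'$ be the first column used by $k'$, and $q'$ the last column used by $k$. Since $b_{p'}\le a_{k'}$ and $k'$ does not reach left, we have $L<p'\le g$. It follows that $b_p<b_g\le a_k$, and therefore $b_{q'}>a_k$. As $k$ does not reach right, we obtain

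$$p\le L<p'\le g<q'<R\le q. \tag{1}$$

Suppose first that $j\le g$. Define

$$\lambda=\frac{b_j-b_p}{b_{q'}-b_p},\qquad \lambda'=\frac{b_{p'}-b_p}{b_{q'}-b_p},\qquad \mu=\frac{b_q-b_{q'}}{b_q-b_{p'}},\qquad \theta=\frac{\lambda}{1-\mu\lambda'} .$$

Then $\lambda,\lambda',\mu\in(0,1)$ and $\theta>0$. Let the non-zero rows of $D$ be

$$D_k=\Delta(p,j,q')+\theta\mu\,\Delta(p,p',q'),\qquad D_{k'}=\theta\,\Delta(p',q',q),\qquad D_h=-D_k-D_{k'} .$$

In $D_k+D_{k'}$ the terms $\theta\mu\,e_{p'}$ and $-\theta\mu\,e_{p'}$ cancel, and the coefficient of $e_{q'}$ is $\theta-\lambda-\theta\mu\lambda'=0$. Therefore, also if $j=p'$,

$$D^-=\{(k,p),(k,q'),(k',p'),(k',q),(h,j)\},$$

$$D^+=\{(k,j),(k,p'),(k',q'),(h,p),(h,q)\}.$$

Every position of $D^-$ is in the support and has positive weight. Every position of $D^+$ has weight 0, because $k$ does not reach right and $k'$ does not reach left. So this move lowers the weight of the support.

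If $j>g$ we use the mirror image of this construction, interchanging $k$ with $k'$, $p$ with $q$, and $p'$ with $q'$. Both (1) and the weights are symmetric under this reflection. $\square$

We now define the faces to which these moves will lead. Let $I$ be a non-empty set of rows of one class, and put $s_j(X)=\sum_{i\in I}x_{ij}$. For every $X\in P$, the vector $s=s(X)$ satisfies

$$0\le s_j\le c_j,\qquad \sum_j s_j=\sum_{i\in I}r_i,\qquad \sum_j s_jb_j=\sum_{i\in I}r_ia_i. \tag{2}$$

Fix a solution $s^*$ of (2) that minimizes $\sum_j s_jb_j^2$. This is the shadow, in the sense of [2], of the total mass of $I$ placed at its centre of gravity. Let $u$ and $v$ be the first and last columns with $s_j^*>0$. Then

$$s^*_j=c_j\qquad\text{for }u<j<v,$$

since otherwise adding a small positive multiple of $\Delta(u,j,v)$ would lower the objective. We call $[u,v]$ the *interval* of $I$. It contains the index of the class, because the centre of gravity of $I$ lies in $[b_u,b_v]$.

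**Lemma 4** *Let $X\in P$ and $\delta=s(X)-s^*$. If $\delta\ne0$, there are columns $p<j<q$ with $\delta_p>0$, $\delta_j<0$, $\delta_q>0$ and $p\le u\le j\le v\le q$. The set $F_I=\{X\in P:s(X)=s^*\}$ is a face of $P$.*

PROOF. We have $\sum_j\delta_j\ell(b_j)=0$ for every affine function $\ell$. Hence a non-zero $\delta$ has at least two sign changes. Also $\delta_j\ge0$ outside $[u,v]$, and $\delta_j\le0$ for $u<j<v$. No positive entry can therefore lie between two negative ones, so some negative entry lies between two positive ones. The same sign conditions give $p\le u\le j\le v\le q$.

Consider the face on which the rows of $I$ use no column outside $[u,v]$, and the other rows use no column strictly between $u$ and $v$. It contains $F_I$. On this face $\delta$ has at most two non-zero entries, so it vanishes. Thus the face equals $F_I$. $\square$

Let $w_I(X)$ be the number of non-zero entries of $X$ that lie in a row of $I$ or in a column of $[u,v]$.

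**Lemma 5** *From any vertex $X$, a vertex of $F_I$ can be reached in at most $Cw_I(X)$ steps, where $C$ is an absolute constant.*

PROOF. In every feasible solution the rows of $I$ use a column $p\le u$ and a column $q\ge v$. This is clear if $\delta=0$, and follows from Lemma 4 otherwise.

Apply Lemma 3 with $L=u-1$ and $R=v+1$, and stop if (a) holds. If not, increase $L$ by one when (b) holds, decrease $R$ by one otherwise, and apply Lemma 3 again. Outcome (b) is impossible when $L=u$, and outcome (c) is impossible when $R=v$. So we stop after at most three applications. Each takes at most twice the current value of $w_I$ in moves, and hence multiplies $w_I$ by at most 11. The number of steps is therefore $O(w_I(X))$.

By the last assertion of Lemma 3, if $L=u$ at the end, then the rows of $I$ still use no column before $u$. Likewise, if $R=v$, they use no column after $v$. Suppose that $\delta\neq0$ at the end, and take $p,j,q$ from Lemma 4. Since $\delta_j<0$, a row outside $I$ uses $j$, so by (a) the column $j$ is not inner. Hence $j=u=L$ or $j=v=R$. The first contradicts $\delta_p>0$, and the second contradicts $\delta_q>0$. $\square$

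In particular $F_I$ is non-empty. If $I$ is not the set of all rows, $F_I$ is the product of two MTP polytopes. One has the rows of $I$ and column sizes $s_j^*$. The other has the remaining rows and column sizes $c_j-s^*_j$. In both we delete the columns of size zero, so that only $u$ and $v$ can occur twice.

Let $X$ and $Y$ be the two vertices that we want to connect. To *split off* $I$ means to move both of them into $F_I$ by Lemma 5. A step in one factor of $F_I$ is a step in $P$, so we can go on splitting within the factors. There are at most $m-1$ splits. Hence at all times the factors have $m$ rows and at most $n+2m$ columns in total.

**Lemma 6** *Let $m\ge2$. In $O((m+n)\log m)$ steps, splits bring any two vertices into a common face in which every factor has a single class.*

PROOF. We repeatedly split off a whole class, which becomes a factor with a single class, and continue with the other factor. Suppose that this remaining problem has $\gamma\ge2$ classes, and let $X$ and $Y$ be the current vertices in it. Each has at most $N=2m+n$ non-zero entries. For a class $I$, let $\nu_I\ge1$ be the number of classes whose index lies in the interval $[u,v]$ of $I$.

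Splitting off $I$ deletes the columns strictly between $u$ and $v$ from the remaining problem. The other classes with index in $[u,v-1]$ then merge. So the $\nu_I$ classes are replaced by at most $\min\{2,\nu_I-1\}$ classes, and the number of classes falls by at least $\nu_I/3$.

Take a minimal family $\mathcal T$ of classes whose intervals cover the indices of all classes. Of three intervals with a common point, one lies in the union of the other two. So no column lies in more than two intervals of $\mathcal T$, and no row lies in more than one class. Consequently

$$\sum_{I\in\mathcal T}\bigl(w_I(X)+w_I(Y)\bigr)\le6N,\qquad\sum_{I\in\mathcal T}\nu_I\ge\gamma .$$

Some $I\in\mathcal T$ thus has $w_I(X)+w_I(Y)\le6N\nu_I/\gamma$, and we split it off. If $\gamma'$ classes remain, the number of steps taken is at most

$$18CN\,\frac{\gamma-\gamma'}{\gamma}\le18CN\sum_{k=\gamma'+1}^{\gamma}\frac1k .$$

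We start with at most $m$ classes and stop with one. The total is at most $18CN\ln m$. $\square$

**Theorem 1** *The polytope of any $m\times n$ MTP on the line, $m\ge2$, has diameter $O((m+n)\log m)$.*

PROOF. By Lemma 1 we may assume that the column locations are distinct. Apply Lemma 6 to the two given vertices, and then proceed in rounds. In a round we split off $\lfloor m'/2\rfloor$ rows from every factor that has $m'\ge2$ rows. This is allowed because the factor has a single class, and both new factors again have a single class.

By Lemma 5 an $m'\times n'$ factor costs at most $2C(2m'+n')$ steps, so a round costs $O(m+n)$ steps. After $\lceil\log_2m\rceil$ rounds every factor has one row and is a point. The two paths have then met. $\square$

**Corollary 1** *The same bound holds on the line if the equations $\sum_jx_{ij}b_j=r_ia_i$ are all replaced by the inequalities $\sum_jx_{ij}b_j\le r_ia_i$.*

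PROOF. The slacks of these inequalities have constant sum. If it is zero, nothing has changed. Otherwise choose $\kappa$ with all $\kappa+b_j>0$. Multiply the variables of column $j$ by $\kappa+b_j$, and locate that column at $1/(\kappa+b_j)$. Treat the slacks as one more column, located at 0. Row $i$ now has sum $r_i(\kappa+a_i)$ and moment $r_i$, so this is an $m\times(n+1)$ MTP. $\square$

We turn to the question of which polytopes occur. Let $Q$ be any real polytope of positive dimension, with $f$ facets. Use the slacks of its facet inequalities as coordinates. Since $Q$ is bounded, they can be scaled by positive factors so that their sum is constant. Then

$$Q=\{t\in\mathbb R^f: t\ge0,\ Mt=Mt^0\},$$

where $t^0>0$ and $M$ is a $k\times f$ matrix with $1\le k\le f$. The row space of $M$ contains the all-ones vector, so we may take all entries of $M$ positive.

Suppose that distinct column locations are given, on the line or in the plane, together with a set $E$ of positions that meets every row and column. Let $K(E)$ be the space of matrices $D$ supported in $E$ that satisfy the homogeneous equations

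$$\sum_jD_{ij}=0,\qquad\sum_jD_{ij}b_j=0,\qquad\sum_iD_{ij}=0 .$$

**Lemma 7** *Suppose that reading off the entries at $f$ marked positions of $E$ maps $K(E)$ isomorphically onto $\ker M$. Then there is an MTP with the given column locations in which the face of solutions supported in $E$ is affinely isomorphic to $Q$. If every row contains two unmarked positions of $E$, the row locations can be taken distinct.*

PROOF. Let $X^0$ have the entries of $t^0$ at the marked positions, large numbers at the other positions of $E$, and zeros elsewhere. Define $r_i$, $a_i$ and $c_j$ so that $X^0$ is feasible. The face consists of the non-negative matrices $X^0+D$ with $D\in K(E)$. The inequalities at the marked positions define a copy of $Q$. As $Q$ is bounded, the other inequalities are redundant when the unmarked entries are large enough. By varying two unmarked entries of a row, we can make its location avoid any given finite set. $\square$

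In both constructions below every row contains two unmarked positions. The resulting polytopes are therefore sets of martingale couplings between two finitely supported measures.

**Theorem 2** *Every polytope of positive dimension with $f$ facets is affinely isomorphic to a face of the polytope of an MTP on the line with $m+n=O(f^2)$.*

PROOF. We name the columns by their locations. They are $1,\dots,k$ and the numbers

$$y_{ij}=\frac1{\sigma_{ij}}\Bigl(z_j+\sum_{l=1}^i lM_{lj}\Bigr),\qquad\text{where }\ \sigma_{ij}=1+\sum_{l=1}^iM_{lj},\qquad 0\le i\le k,\ 1\le j\le f.$$

For fixed $j$, the $y_{ij}$ are affine functions of the parameter $z_j$ with distinct non-zero slopes. So we can choose $z_1,\dots,z_f$ one after another to make all locations distinct.

For $1\le i\le k$ and $1\le j\le f$ there is a row whose positions in $E$ are the columns $y_{i-1,j}$, $i$ and $y_{ij}$. One further row has as its positions all columns $y_{0j}$ and $y_{kj}$.

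Let $D$ be supported in $E$. Up to a scalar, three distinct points of the line have only one affine dependence. Hence the homogeneous equations of row $(i,j)$ say that its three entries are

$$\tau_{ij}\,(\sigma_{i-1,j},\ M_{ij},\ -\sigma_{ij})$$

for some number $\tau_{ij}$. The equations of the columns $y_{ij}$ with $1\le i<k$ say that $\tau_{ij}=\tau_j$ does not depend on $i$. Those of the columns $1,\dots,k$ then say that $M\tau=0$. The equations of the columns $y_{0j}$ and $y_{kj}$ determine the last row, whose own two equations follow from all the others.

Thus $D\mapsto\tau$ is an isomorphism from $K(E)$ onto $\ker M$. The number $\tau_j$ is the entry of $D$ in row $(1,j)$ and column $y_{0j}$. We mark these positions and apply Lemma 7. $\square$

In the plane we can force the zeros outside $E$ by means of a convex function. That convex functions confine martingale transports to their regions of linearity is well known, see [9], [14].

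**Theorem 3** *Every polytope of positive dimension with $f$ facets is affinely isomorphic to the polytope of an MTP in the plane with $m+n=O(f^2)$.*

PROOF. Put $N=f+3$ and $M_{ij}=0$ for $j>f$. We work in the slab of points $(\xi,\eta)$ with $\frac12\le\xi\le N+\frac12$. Call a continuous function of $\xi$ *polygonal* if it is affine on each interval $J_j=[j-\frac12,j+\frac12]$, $1\le j\le N$. A polygonal function can take any prescribed values at $1,\dots,N$, as one sees by constructing it from left to right.

Let $\pi$ be the polygonal function equal to $2j\xi-j^2$ on $J_j$. Its slopes increase strictly, and $\pi(j)=j^2$. Put $h_0=-\pi$. For $1\le i\le k$ choose a polygonal function $h_i$ with $h_i(j)=M_{ij}+C_i$, where the constants $C_i$ are such that $h_0<h_1<\dots<h_k$ throughout. Choose $T>0$ so large that $T\pi-(h_1+\dots+h_i)$ has strictly increasing slopes for $0\le i\le k$. Finally put

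$$h_{k+1}=C_{k+1}+\pi-(h_1+\dots+h_k)/T,$$

with the constant $C_{k+1}$ so large that $h_{k+1}>h_k$.

These functions divide the slab into closed *cells*: the bottom cell $\eta\le h_0(\xi)$, the top cell $\eta\ge h_{k+1}(\xi)$, and the trapezoids

$$Z_{ij}=\{(\xi,\eta):\xi\in J_j,\ h_i(\xi)\le\eta\le h_{i+1}(\xi)\},\qquad0\le i\le k,\ 1\le j\le N.$$

We take one row for each cell. We take a column at each point $(j,h_i(j))$, for $0\le i\le k+1$ and $1\le j\le N$. We also take two columns at distinct interior points of the vertical side between $Z_{ij}$ and $Z_{i,j+1}$, for $0\le i\le k$ and $1\le j<N$. Let $E$ consist of the pairs formed by a cell and a column in it. Every column lies in exactly two cells.

We first determine $K(E)$. The column equations say that the two entries of each column are opposite. Let $\tau_{ij}$ be the entry of column $(j,h_i(j))$ in the cell above it. For the two columns between $Z_{ij}$ and $Z_{i,j+1}$, let $U_{ij}$ be the sum of their entries in the right-hand cell, and let $V_{ij}$ be the $\eta$-moment of these entries. The pair $(U_{ij},V_{ij})$ is an invertible linear function of the two entries. Put $U_{ij}=V_{ij}=0$ for $j=0$ and $j=N$. With the $\xi$-moment taken about $\xi=j$, the three equations of $Z_{ij}$ become

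$$\begin{aligned}
U_{i,j-1}+U_{ij}&=0,\\
\tau_{ij}-\tau_{i+1,j}+U_{i,j-1}-U_{ij}&=0,\\
h_i(j)\tau_{ij}-h_{i+1}(j)\tau_{i+1,j}+V_{i,j-1}-V_{ij}&=0 .
\end{aligned}$$

The first says that all $U_{ij}$ vanish. The second then says that $\tau_{ij}=\tau_j$ does not depend on $i$. The third determines the $V_{ij}$, and can be solved exactly when $\sum_j(h_{i+1}(j)-h_i(j))\tau_j=0$ for $0\le i\le k$. The bottom and top cells require $\tau$ to be orthogonal to the vectors with entries $1$, $j$, $h_0(j)$ and $h_{k+1}(j)$. By the definition of the $h_i$, all these conditions together are equivalent to

$$\sum_{j=1}^N\tau_j=\sum_{j=1}^Nj\tau_j=\sum_{j=1}^Nj^2\tau_j=0,\qquad(\tau_1,\dots,\tau_f)\in\ker M.$$

For any $\tau_1,\dots,\tau_f$, the first three equations have a unique solution $\tau_{f+1},\tau_{f+2},\tau_{f+3}$. So Lemma 7 applies, with the positions of $\tau_{01},\dots,\tau_{0f}$ marked.

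It remains to show that every feasible solution is supported in $E$. On the slab define

$$\psi_{-1}=-T\eta,\qquad\psi_i=T\pi(\xi)+\sum_{l=1}^i\bigl(\eta-h_l(\xi)\bigr)\quad(0\le i\le k),\qquad\psi_{k+1}=(T+k)\eta-TC_{k+1},$$

and let $\varphi=\max_i\psi_i$. For $0\le i\le k+1$, the difference $\psi_i-\psi_{i-1}$ is a positive multiple of $\eta-h_i(\xi)$. Hence $\varphi=\psi_{-1}$ exactly on the bottom cell, and $\varphi=\psi_{k+1}$ exactly on the top cell. For $0\le i\le k$, we have $\varphi=\psi_i$ exactly where $h_i\le\eta\le h_{i+1}$.

By the choice of $T$, the affine function that agrees with $\psi_i$ on $Z_{ij}$ is at most $\psi_i$, with equality exactly for $\xi\in J_j$. So every cell $Z$ has an affine function $\ell_Z\le\varphi$, with equality exactly on $Z$. For any feasible $X$, with $j$ now ranging over all columns,

$$\sum_{Z,j}x_{Zj}\bigl(\varphi(b_j)-\ell_Z(b_j)\bigr)=\sum_jc_j\varphi(b_j)-\sum_Zr_Z\ell_Z(a_Z).$$

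The right-hand side does not depend on $X$. It is zero, because some feasible solution is supported in $E$. The coefficients on the left are zero on $E$ and positive elsewhere. Hence $X$ is supported in $E$. $\square$

The polytope of an $m\times n$ MTP has at most $mn$ facets, so Theorem 3 has the following consequence.

**Corollary 2** *The diameters of the polytopes of $m\times n$ MTPs in the plane are bounded by a polynomial in $m+n$ if and only if the diameters of all polytopes are bounded by a polynomial in their number of facets.*

When $m$ and $n$ are of the same order, only the logarithm in Theorem 1 can be in excess. Take a $2\times3$ problem whose polytope is a segment, and place $k$ copies of it on disjoint intervals of the line. The convexity argument at the end of the proof of Theorem 3 confines each row to its own copy. The polytope is then a $k$-cube, of diameter $k$. We do not know whether the diameter on the line is always $O(m+n)$.

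The paths of [4] stay in the smallest face that contains their end points. Ours need not, and they need not be monotone for a given cost function. By Theorem 2, a polynomial bound with either property would prove the polynomial Hirsch conjecture for polytopes. For monotone paths this follows by putting prohibitive costs on the positions outside $E$.

A natural case lies between Theorems 1 and 3. Prescribing both the mean and the variance of every row gives an MTP in the plane with all columns on a parabola. Neither proof covers this case, and we leave open whether its diameter is polynomial.
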